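# The price of a parametric rate in tail postcoloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail postcoloring estimates a long-run variance parametrically or nonparametrically, depending on its bandwidth. We determine how well any estimator can do both. Consider 4-stable time series with fixed bounds on the aggregated dependence measure and on $\sum_k|k|^p|\gamma_k|$. The minimax mean-squared error over this class has order $n^{-2p/(2p+1)}$. Now require a mean-squared error of order $1/n$ whenever the autocovariances follow a regular coloring model. We prove that the best worst-case error becomes $(n\log^2n)^{-p/(p+1)}$, up to constants. In the Bartlett case, $n^{-2/3}$ deteriorates to $1/(n^{1/2}\log n)$, and the tail postcolored estimator attains this order with a new bandwidth selector. More generally, we find the whole trade-off between the two errors, up to constants, under $q\ge4$ moments and dependence decay of order $\alpha\in[0,p]$. A parametric rate costs a power of $n$ if $\alpha<1/\{q(2p+1)\}$, and a power of $\log n$ otherwise. The upper bounds use the parameters of the class.

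## 1 Introduction

Standard errors for dependent data rest on the long-run variance (LRV). It is needed in robust econometric inference (Newey and West, 1987; Andrews, 1991) and in Markov chain Monte Carlo output analysis (Jones et al., 2006). For a stationary series $\{X_i\}$ with autocovariances $\gamma_k$, the LRV is $v=\sum_{k\in\mathbb Z}\gamma_k$. Given $X_1,\dots,X_n$ and their sample autocovariances $\tilde\gamma_k$, the usual estimator is
$$\tilde v(\ell;K)=\sum_{|k|<n}K(k/\ell)\tilde\gamma_k ,$$
where $K$ is a kernel and $\ell$ is a bandwidth.

Parametric models have long been used to improve $\tilde v$, notably through prewhitening (Andrews and Monahan, 1992). Liu and Chan (2026) introduced tail postcoloring, which multiplies $\tilde v$ by a factor computed from a coloring model. In their first-order autoregressive example, $\ell=1$ gives an $n^{1/2}$-consistent estimator whenever the model describes the autocovariances correctly. For a kernel of order $p$, taking $\ell\asymp n^{1/(2p+1)}$ gives squared error of order $n^{-2p/(2p+1)}$ whether or not the model is correct. The bandwidth is meant to switch between these two arms, but its optimal value depends on the unknown process. How much of both guarantees can a data-driven procedure keep?

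The results of Lepski (1990) and Brown and Low (1996) on pointwise adaptation suggest that only a logarithm is lost. We show that a power of $n$ is lost under the summable dependence condition used by Liu and Chan. There are non-Gaussian processes that have exactly the model autocovariances and yet coincide with a misspecified Gaussian process on the whole sample, with a probability that is only polynomially small. The resulting lower bound covers all estimators.

We also give a matching upper bound, logarithmic factors included. It comes from comparing both arms with a robust reference estimator whose deviation probabilities are as small as the lower bound allows.

Section 2 sets up the problem. Section 3 states the trade-off and constructs the selector. Section 4 treats pointwise guarantees and multiple models, and Section 5 discusses related work. The proofs are in the appendix.

## 2 Notation, setting and the tail postcoloring technique

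Let $X_i=g(\dots,\varepsilon_{i-1},\varepsilon_i)$, where the $\varepsilon_j$ are independent and identically distributed random elements. The mean $\mu$ is unknown. Let $\{\varepsilon_j'\}$ be an independent copy of the innovations. For a function $Z$ of the innovations, $Z^{(j)}$ denotes its value after $\varepsilon_j$ is replaced by $\varepsilon'_j$. The physical dependence measure of Wu (2005) is $\delta_{q,i}=\|X_i-X_i^{(0)}\|_q$. Write
$$\|X\|_{q,\alpha}=\sum_{i\ge0}(1+i)^\alpha\delta_{q,i},\qquad u_p=\sum_{k\in\mathbb Z}|k|^p|\gamma_k| .$$
Fix $p>0$, $q\ge4$, $\alpha\in[0,p]$ and $M,Q>0$. Define
$$\mathcal P=\{X:\ \mathsf E|X_0|^q<\infty,\ \|X\|_{q,\alpha}\le M,\ u_p\le Q\}.$$
The case $q=4$, $\alpha=0$ is the uniform version of the conditions $\sum_i\delta_{4,i}<\infty$ and $u_p<\infty$ in Liu and Chan (2026).

A coloring model supplies autocovariances $\gamma_k(\theta)$, $\theta\in\mathcal H$. With an estimate $\bar\theta$, the tail postcolored estimator is
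$$\hat v(\ell;K;\bar\theta)=\eta_{\ell,K}(\bar\theta)\,\tilde v(\ell;K),\qquad \eta_{\ell,K}(\theta)=\frac{\sum_k\gamma_k(\theta)}{\sum_kK(k/\ell)\gamma_k(\theta)} .$$
The factor $\eta_{\ell,K}$ depends on the model only through its autocovariances. We therefore define the well-specified class as
$$\mathcal W=\{X\in\mathcal P:\ \text{for some }\theta\in\mathcal H,\ \gamma_k=\gamma_k(\theta)\text{ for all }k\}.$$
We call the model regular if both parts of the following assumption hold. Let $c_q$ be the $\mathcal L^q$ norm of an $\mathrm N(0,2)$ variable.

**Assumption 2.1.** (i) There are $\theta_0\in\mathcal H$ and a series $a(z)=\sum_{j\ge0}a_jz^j$, with real coefficients and no zero on the unit circle, such that
$$\gamma_k(\theta_0)=\sum_{j\ge0}a_ja_{j+|k|},\qquad c_q\sum_{j\ge0}(1+j)^\alpha|a_j|<M,\qquad \sum_k|k|^p|\gamma_k(\theta_0)|<Q .$$
(ii) For some $C_0\ge1$, an estimator $\bar v$ satisfies $\sup_{\mathcal W}\mathsf{MSE}(\bar v)\le C_0/n$ for all $n$, where $\mathsf{MSE}(T)=\mathsf E(T-v)^2$.

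Part (i) places one Gaussian member of the model strictly inside $\mathcal P$. It is used only for lower bounds. Part (ii) says that a parametric arm exists. It is used only for upper bounds.

Positive constants $c,C$ may change between appearances. They depend only on $(p,q,\alpha,M,Q)$ and on the part of Assumption 2.1 in use.

## 3 The cost of switching between the two arms

### 3.1 Motivation

Let $e_i$ be independent standard normal variables and put $\bar e_i=\ell^{-1}\sum_{j=1}^\ell e_{i-j}$. Consider
$$e_i+\rho Y_i\bar e_i,\qquad \rho\asymp\ell^{-p},$$
where $Y_i\in[0,1]$ is an independent stationary switch. Holding the switch at one raises the LRV by about $2\rho$. Suppose instead that the switch is rarely on, but stays on throughout the sample with probability $\varpi$. Its small effect on the autocovariances can then be cancelled exactly by an independent Gaussian series.

An estimator that is accurate when $Y\equiv1$ must incur an error of order $\varpi\rho^2$ in mean square under this white noise. The question is how large $\varpi$ can be. Lemma A.1 builds a switch whose contribution to $\|\cdot\|_{q,\alpha}$ is at most of order
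$$\rho\,(n/\ell)^{1/2}n^\alpha\{\log(1/\varpi)\}^{1/2}\varpi^{1/q}.$$
Our upper bound shows that this construction, together with the classical Gaussian one, gives the right order.

### 3.2 The optimal trade-off

Put $N=n^{1/(2p+1)}$ and $r_n=n^{-2p/(2p+1)}=N/n$. Under Assumption 2.1(i), $r_n$ is the order of the unconstrained minimax risk over $\mathcal P$, as the proofs below also confirm. Suppose that we ask for a gain by a factor $\Lambda$ when the model is well-specified. The best worst-case risk is then
$$R_n(\Lambda)=\inf\Big\{\sup_{\mathcal P}\mathsf{MSE}(T):\ \sup_{\mathcal W}\mathsf{MSE}(T)\le r_n/\Lambda\Big\},$$
where $T$ ranges over all measurable functions of $X_1,\dots,X_n$ and $\inf\emptyset=\infty$. A parametric rate corresponds to $\Lambda\asymp N$. Define the loss factor
$$L=\max\left[(\log\Lambda)^{\frac{2p}{2p+1}},\ \left\{\frac{\Lambda}{n^{\alpha q}(\log\Lambda)^{q/2}}\right\}^{\frac{4p}{q(2p+1)-4p}}\right].\tag{3.1}$$

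**Theorem 3.1 (Trade-off).** *There are constants $c,C,n_0$ such that the following hold for $n\ge n_0$.*

*(i) Under Assumption 2.1(i), $R_n(\Lambda)\ge c\,r_nL$ for $2\le\Lambda\le N$. This remains true if the supremum over $\mathcal P$ is restricted to Gaussian processes, with the constraint on $\mathcal W$ unchanged.*

*(ii) Under Assumption 2.1(ii), $R_n(\Lambda)\le C\,r_nL$ for $2\le\Lambda\le N/(36C_0)$.*

Substituting $\Lambda=N/C'$ gives the following result.

**Corollary 3.2 (Price of a parametric rate).** *Let Assumption 2.1 hold, fix $C'\ge36C_0$, and put $\alpha_\star=1/\{q(2p+1)\}$. Among estimators with $\sup_{\mathcal W}\mathsf{MSE}\le C'/n$, the infimum of $\sup_{\mathcal P}\mathsf{MSE}$ has order*
$$R_n^\star=\begin{cases}\big(n^{q-2+2\alpha q}\log^qn\big)^{-2p/\{q(2p+1)-4p\}},&\alpha<\alpha_\star,\\[3pt] (n^{-1}\log n)^{2p/(2p+1)},&\alpha\ge\alpha_\star.\end{cases}$$
*In particular, $R_n^\star=(n\log^2n)^{-p/(p+1)}$ when $q=4$ and $\alpha=0$.*

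**Remark 3.1.** The processes used for the lower bound have uniformly sub-Gaussian marginals. Liu and Chan's additional requirement of a finite moment of order above four therefore does not affect the result. The polynomial loss is caused by dependence. When $\alpha\ge\alpha_\star$, four moments already give the logarithmic price that is unavoidable for Gaussian data.

### 3.3 An optimal bandwidth selector

Set
$$\lambda=(r_nL)^{1/2},\qquad \ell=\lceil NL^{-1/(2p)}\rceil,\qquad s=\lceil4q\rceil,\qquad \kappa=\lceil\log\Lambda\rceil .$$
We use $B=96s\kappa$ blocks of length $m=\lfloor(n-4\ell)/B\rfloor$, namely
$$I_b=\{4\ell+(b-1)m+1,\dots,4\ell+bm\}\qquad(b=1,\dots,B).$$

**Definition 3.1 (Reference estimator).** For $w\in\{\ell,2\ell\}$, form the differences
$$S_i=(2w)^{-1/2}\Big(\sum_{j=0}^{w-1}X_{i-j}-\sum_{j=w}^{2w-1}X_{i-j}\Big)$$
and their capped mean squares
$$Z_b=\max\Big\{\frac1m\sum_{i\in I_b}(2u_iS_i-u_i^2):\ u\in\mathbb R^{I_b},\ \frac1m\sum_{i\in I_b}u_i^4\le(3M)^4\Big\}.\tag{3.2}$$
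Let $\check\vartheta_w$ be the median of $Z_1,\dots,Z_B$. The reference estimator is $\check v=2\check\vartheta_{2\ell}-\check\vartheta_\ell$.

When the block's empirical fourth moment is at most $(3M)^4$, the statistic $Z_b$ is the ordinary mean of $S_i^2$. Beyond that level it grows only linearly in the data.

**Definition 3.2 (Selector).** Given two estimators $\bar v$ and $\hat v$ and a constant $C_\star$, let
$$\hat v_{\rm sel}=\begin{cases}\hat v,&\text{if }|\bar v-\check v|>\max(2C_\star\lambda,\ |\hat v-\check v|),\\ \bar v,&\text{otherwise.}\end{cases}$$

**Theorem 3.3 (Risk of the selector).** *There are $C_\star,C,\Lambda_0,n_0$, depending only on $(p,q,\alpha,M,Q)$, with the following property. For $n\ge n_0$, $\Lambda_0\le\Lambda\le N$ and every $X\in\mathcal P$, we have $\mathsf{MSE}(\check v)\le Cr_nL$. Moreover, for any two estimators $\bar v$ and $\hat v$,*
$$\mathsf{MSE}(\hat v_{\rm sel})\le\min\Big\{18\,\mathsf{MSE}(\bar v)+\frac{r_n}{2\Lambda},\ \ 3\,\mathsf{MSE}(\hat v)+Cr_nL\Big\}.$$

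**Example 3.1 (AR(1) tail postcoloring).** Let $p=1$ and let $K$ be the Bartlett kernel. Use the AR(1) coloring model with $|\phi|\le\phi_1<1$ and any positive innovation variance. Let $\bar\phi$ be $\tilde\gamma_1/\tilde\gamma_0$ clipped to $[-\phi_1,\phi_1]$, with $0/0=0$. Take
$$\bar v=\hat v(1;K;\bar\phi)=\tilde\gamma_0\frac{1+\bar\phi}{1-\bar\phi},\qquad \hat v=\hat v(\ell;K;\bar\phi),\qquad\Lambda=N .$$
Then $\hat v_{\rm sel}$ is the tail postcolored estimator with a data-driven bandwidth in $\{1,\ell\}$. The model is regular, and
$$\sup_{\mathcal W}\mathsf{MSE}(\hat v_{\rm sel})=O(1/n),\qquad \sup_{\mathcal P}\mathsf{MSE}(\hat v_{\rm sel})=O(R_n^\star).$$
For $q=4$ and $\alpha=0$, the second bound is $O\{1/(n^{1/2}\log n)\}$. By Corollary 3.2, no estimator improves this order while keeping the first bound.

## 4 Extensions

### 4.1 Pointwise parametric rates

The constraint in Corollary 3.2 is uniform over $\mathcal W$, whereas the asymptotics of Liu and Chan (2026) concern a fixed process. Weakening the constraint in this way does not reduce the price.

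**Proposition 4.1.** *Let Assumption 2.1(i) hold. Suppose that $\limsup_nn\,\mathsf{MSE}(T_n)<\infty$ for each fixed $X\in\mathcal W$. Then*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\mathsf{MSE}(T_n)/R_n^\star>0 .$$

### 4.2 Multiple coloring models

The lower bounds use only the single sequence $\gamma_k(\theta_0)$. They therefore hold when the parameter is known. They also hold for any union of models, as in Section 4.1 of Liu and Chan (2026), provided that one member satisfies Assumption 2.1(i). If the union also satisfies Assumption 2.1(ii), then Corollary 3.2 applies to it, and the additional models do not change the order of the price.

## 5 Discussion and comparison with related results

Minimizing a worst-case risk subject to good performance at a submodel is a classical formulation; see Bickel (1984). The closest results we know are the following.

- **Unconstrained bounds.** Samarov (1977) and Kartsioukas et al. (2023) give lower bounds for spectral density estimation. Pötscher (2002) shows that the problem is ill-posed without uniform restrictions. These bounds impose no requirement at a submodel.
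- **Adaptation.** The first term of (3.1) is the penalty of Lepski (1990) and Brown and Low (1996). We prove it by their type of two-point argument, and Definition 3.2 is a variant of Lepski's rule. Cai and Low (2005a) characterize adaptation between two classes in Gaussian noise. Hounyo (2026) studies the gain from structural assumptions on variances in a Gaussian block experiment. To our knowledge, the second term of (3.1), the threshold $\alpha_\star$ and the matching upper bound over $\mathcal P$ are new.
- **Robust estimation.** Liu et al. (2013) prove Nagaev inequalities for sums under physical dependence, and Xu et al. (2026) study tail-robust autocovariance estimation. For independent data, medians of block means have sub-Gaussian deviations; see Devroye et al. (2016). Our switch affects all blocks together, so taking a median does not remove it.

The reference estimator borrows differences of block means and medians from Wu and Zhao (2007), and the extrapolation of two bandwidths from Politis and Romano (1995). The cap (3.2) is a Huber-type function of a whole block. Its analysis uses the one-sided increments and entropy method of Boucheron et al. (2005, 2013).

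The results have three restrictions. First, they concern ordinary mean-squared error, in the worst case over $\mathcal P$. They do not contradict Liu and Chan's fixed-process expansions or exclude adaptation in probability; Cai and Low (2005b) discuss the role of the loss. Second, correct specification refers to the autocovariances. If the parametric rate is required only for Gaussian members of the model, our lower bound gives only the first term of (3.1). Third, the selector uses $(p,q,\alpha,M,Q)$, and its constants are not tuned for practice.

## Appendix A. Technical proofs

### A.1 Proofs of the main results

Lemmas A.1–A.3 are stated and proved in Section A.2. Throughout, $n$ is large and $2\le\Lambda\le N$. Put $t=L^{(2p+1)/(4p)}$. Since $q\ge4$, we have $\log2\le L\le C\Lambda^{p/(p+1)}$. These two bounds imply
$$cN^{1/2}\le\ell\le CN,\qquad c\lambda\le(1+\ell)^{-p}\le\ell^{-p}\le\lambda,\qquad \frac{\lambda^2}{t^2}\le\frac\ell n\le\frac{2\lambda^2}{t^2}.\tag{A.1}$$
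Also, $1\le L\le\Lambda$ once $\Lambda$ exceeds a constant. Definition (3.1) says that
$$t^2\ge\log\Lambda,\qquad \{n^\alpha t(\log\Lambda)^{1/2}\}^{-q}\le(\Lambda L)^{-1},\tag{A.2}$$
with equality in at least one of the two.

We use two standard inequalities. For a causal stationary process $Y$, real weights $c_i$ and $r\in\{2,4\}$,
$$\Big\|\sum_ic_i(Y_i-\mathsf EY_i)\Big\|_r\le(r-1)^{1/2}\Big(\sum_ic_i^2\Big)^{1/2}\sum_{i\ge0}\delta_{r,i}(Y).\tag{A.3}$$
This follows from the martingale projection bound of Wu (2005), the martingale moment inequality of Rio (2009) and Young's convolution inequality. For a square-integrable $Z$ and $\mathcal J\subseteq\mathbb Z$, the Efron–Stein inequality gives
$$\mathsf E\{Z-\mathsf E(Z\mid\varepsilon_j,\ j\notin\mathcal J)\}^2\le\sum_{j\in\mathcal J}\mathsf E(Z-Z^{(j)})_+^2 .\tag{A.4}$$

#### Proof of Theorem 3.1(i)

*Step 1: two processes.* Let $\mathcal A$ be the Banach algebra of series $\chi(z)=\sum_{k\in\mathbb Z}\chi_kz^k$ on the unit circle, with norm $\|\chi\|_{\mathcal A}=\sum_k(1+|k|)^\alpha|\chi_k|$. If the $\chi_k$ are real and even and $\|\chi\|_{\mathcal A}<1$, then there are real $b_j$ such that
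$$1-\chi=|b|^2,\qquad b(z)=\sum_{j\ge0}b_jz^j,\qquad\|b\|_{\mathcal A}\le(1-\|\chi\|_{\mathcal A})^{-1/2}.\tag{A.5}$$
To see this, write $\log(1-\chi)=\sum_kl_kz^k$ and take $b=\exp(l_0/2+\sum_{k>0}l_kz^k)$. The moving average of standard normal variables with coefficients $b_j$ has $\|\cdot\|_{q,\alpha}=c_q\|b\|_{\mathcal A}$.

Let $e_i,\bar e_i$ be as in Section 3.1. For $\epsilon\in(0,1]$, put $\rho=\epsilon(1+\ell)^{-p}/6$. By (A.1),
$$\rho\ge c\epsilon\lambda,\qquad n\rho^2/\ell\le\epsilon^2t^2/36 .\tag{A.6}$$
Let $Y$ be a causal stationary process with values in $[0,1]$ and $\mathsf EY_0\le1/2$, driven by innovations independent of $e$. The series $e_i+\rho Y_i\bar e_i$ has autocovariances $1(k=0)+\chi_k$, where
$$\chi_k=\frac\rho\ell\,\mathsf E(Y_0)\,1(1\le|k|\le\ell)+\frac{\rho^2}\ell\,\mathsf E(Y_0Y_k)\Big(1-\frac{|k|}\ell\Big)_+ .$$
Since $\sum_k\chi_k\le3\rho$ and $\alpha\le p$, we have $\|\chi\|_{\mathcal A}\le1/2$. By (A.5), there is an independent Gaussian moving average $G$ with autocovariances $1(k=0)-\chi_k$ and $\|G\|_{q,\alpha}\le\sqrt2c_q$. Set
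$$W_i^0=e_i+\rho Y_i\bar e_i+G_i,\qquad W_i^1=e_i+\rho\bar e_i+G_i .$$

The series $W^0$ is uncorrelated, with variance 2. The series $W^1$ is Gaussian and independent of $Y$. Its autocovariances are $2\cdot1(k=0)+\chi_k^1-\chi_k$, where $\chi^1$ is $\chi$ computed with $Y\equiv1$. Hence its LRV is at least $2+\rho$, and $u_p(W^1)\le3\rho\ell^p\le1/2$. Independence gives
$$\delta_{q,i}(Y\bar e)\le\delta_{q,i}(\bar e)+C\ell^{-1/2}\delta_{q,i}(Y).$$
As $\rho\|\bar e\|_{q,\alpha}\le c_q\rho(1+\ell)^\alpha\le c_q$, it follows that
$$\max_{\iota=0,1}\|W^\iota\|_{q,\alpha}\le C\big(1+\rho\ell^{-1/2}\|Y\|_{q,\alpha}\big).\tag{A.7}$$
For both choices of $Y$ below, the right side is at most a constant $C_W$ that depends only on $q$ and $\alpha$.

Next let $f=|a|^2$. It has no zero on the circle, so $1/f\in\mathcal A$ by Wiener's lemma for polynomial weights (Gelfand et al., 1964). For small $\varsigma>0$, apply (A.5) to $2\varsigma^2/f$ and multiply the resulting factor by $a$. This gives a Gaussian moving average $G^\varsigma$ with autocovariances $\gamma_k(\theta_0)-2\varsigma^21(k=0)$ and
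$$\|G^\varsigma\|_{q,\alpha}\le c_q\|a\|_{\mathcal A}\big(1-2\varsigma^2\|1/f\|_{\mathcal A}\big)^{-1/2}.$$
By Assumption 2.1(i), we can fix $\varsigma_0>0$ such that
$$\sup_{\varsigma\le\varsigma_0}\|G^\varsigma\|_{q,\alpha}+C_W\varsigma_0\le M,\qquad\sum_k|k|^p|\gamma_k(\theta_0)|+\varsigma_0^2\le Q .\tag{A.8}$$
Take $G^{\varsigma_0}$ independent of everything else, and define $X^\iota=G^{\varsigma_0}+\varsigma_0W^\iota$. Then $X^0\in\mathcal W$, and $X^1$ is a Gaussian member of $\mathcal P$. Their LRVs satisfy
$$D=v^1-v^0\ge\varsigma_0^2\rho .$$
Let $T$ satisfy the constraint defining $R_n(\Lambda)$. Write $P_\iota$ for the law of the sample under $X^\iota$, and $\mathsf{MSE}_\iota$ for the corresponding risk of $T$.

*Step 2: the first term of (3.1).* In this step replace $L$ by $(\log\Lambda)^{2p/(2p+1)}$, and define $\ell,\lambda,t$ accordingly. Then (A.1) still holds, and $t^2=\log\Lambda$. Take $Y\equiv0$ and $\epsilon=1$, so that both processes are Gaussian.

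Condition on $G$, $G^{\varsigma_0}$ and $(e_j)_{j\le0}$. The map $(e_i)_{i=1}^n\mapsto(e_i+\rho\bar e_i)_{i=1}^n$ is affine with determinant one. By data processing,
$$\mathrm{KL}(P_1,P_0)\le\frac12\sum_{i=1}^n\mathsf E\{(e_i+\rho\bar e_i)^2-e_i^2\}=\frac{n\rho^2}{2\ell}\le\frac{\log\Lambda}{72}.$$
Suppose that $\mathsf{MSE}_1\le D^2/8$. Then $A=\{|T-v^0|\ge D/2\}$ has $P_1(A)\ge1/2$. The inequality $\mathrm{KL}(P_1,P_0)\ge P_1(A)\log\{1/P_0(A)\}-\log2$ gives $P_0(A)\ge\Lambda^{-1/36}/4$. Therefore
$$\mathsf{MSE}_1>D^2/8\qquad\text{or}\qquad\mathsf{MSE}_0\ge D^2\Lambda^{-1/36}/16 .\tag{A.9}$$
Here $D^2\ge cr_n(\log\Lambda)^{2p/(2p+1)}$. When $\Lambda$ exceeds a constant, the second alternative contradicts $\mathsf{MSE}_0\le r_n/\Lambda$. For bounded $\Lambda$, either alternative gives a risk of at least $cD^2$, without using the constraint.

This proves the claim whenever the first term of (3.1) is the larger. It also proves it for $\Lambda$ in any fixed bounded range, where $L\le C$.

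*Step 3: the second term.* We may now assume that equality holds in the second part of (A.2). We may also assume that $\Lambda$ exceeds a constant depending on $\epsilon$, which is fixed below. Put $\varpi=\epsilon^{-q}/(\Lambda L)$. Then
$$2\le\log(1/\varpi)\le2\log\Lambda\le(n/8)^{1/2}.$$
Let $Y$ be the switch of Lemma A.1. By (A.6),
$$\rho\ell^{-1/2}\|Y\|_{q,\alpha}\le C\epsilon\,t\,n^\alpha(\log\Lambda)^{1/2}\varpi^{1/q}=C ,$$
so (A.7) is bounded independently of $\epsilon$, as required.

On the event $Y_1=\dots=Y_n=1$, the samples from $X^0$ and $X^1$ are equal. This event is independent of $X^1$ and has probability at least $e^{-10}\varpi$. Thus $P_0\ge e^{-10}\varpi P_1$ as measures. If $\mathsf{MSE}_1\le D^2/4$, the triangle inequality gives $\mathsf E_1(T-v^0)^2\ge D^2/4$, and hence
$$\mathsf{MSE}_0\ge e^{-10}\varpi D^2/4\ge c\,\varsigma_0^4\,\epsilon^{2-q}\,r_n/\Lambda .\tag{A.10}$$
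Fix $\epsilon$ so small that $c\varsigma_0^4\epsilon^{2-q}>1$. Then (A.10) violates the constraint, so $\mathsf{MSE}_1>D^2/4\ge cr_nL$. ∎

#### Proof of Theorem 3.3

We take $\Lambda_0$ as large as needed. Note that $m\asymp n/\log\Lambda$ and $m\ge8\ell$.

*Step 1: bias.* Put $\vartheta_w=\mathsf ES_0^2$. The weights in $S_i$ sum to zero and their squares sum to one. The coefficient of $\gamma_k$ in $\vartheta_w$ is therefore at most one in absolute value. For $|k|\le w$, it equals $1-3|k|/(2w)$. Its coefficient in $2\vartheta_{2\ell}-\vartheta_\ell$ is thus one for $|k|\le\ell$, and
$$|2\vartheta_{2\ell}-\vartheta_\ell-v|\le4\sum_{|k|>\ell}|\gamma_k|\le4Q\lambda .\tag{A.11}$$
In Steps 2–4, fix $w\in\{\ell,2\ell\}$ and write $\vartheta=\vartheta_w$.

*Step 2: one block.* Let $\tilde Z_b=m^{-1}\sum_{i\in I_b}S_i^2$. By (A.3), $\mathsf ES_0^4\le9M^4$. Markov's inequality then gives $\Pr(Z_b=\tilde Z_b)\ge8/9$.

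The $\mathcal L^2$ dependence measures of $S_i^2$ sum to at most $2\|S_0\|_4(2w)^{1/2}M$. Hence $\mathsf{Var}(\tilde Z_b)\le C\ell/m$ by (A.3). By (A.4) and Lemma A.2, $\mathsf{Var}(Z_b)\le C\ell/m$ as well.

A variable that vanishes with probability at least $8/9$ has squared mean at most $9/8$ times its variance. Applying this to $Z_b-\tilde Z_b$, and using (A.1) and (A.2), we obtain
$$\mathsf E(Z_b-\vartheta)^2\le C\ell/m\le C\lambda^2 .\tag{A.12}$$

*Step 3: one group.* Divide the blocks into $6s$ groups of $16\kappa$ consecutive blocks. Each group spans at least $cn$ time points. Let $x=C_1\lambda y$, where $y\ge1$ and $C_1$ is chosen below. Fix a sign and define
$$\varphi(z)=\min\big[1,\{\pm2(z-\vartheta)/x-1\}_+\big].$$
Let $U_g$ be the average of $\varphi(Z_b)$ over group $g$.

Put $Z_b^\circ=\mathsf E(Z_b\mid\varepsilon_j,\ j\in I_{b-1}\cup I_b)$, with $I_0$ given by the same formula as the other blocks. The $Z_b^\circ$ with indices of the same parity are independent. By (A.12) and Jensen's inequality, we can fix $C_1$ such that
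$$\Pr(|Z_b^\circ-\vartheta|>x/4)\le2^{-16}e^{-1}y^{-2}.$$
By (A.4) and Lemma A.2, $\mathsf E(Z_b-Z_b^\circ)^2\le C\ell m^{-1-2\alpha}$.

If $U_g>1/8$, more than $2\kappa$ blocks in the group satisfy $|Z_b-\vartheta|>x/2$. Then either $\kappa$ blocks of the same parity satisfy $|Z_b^\circ-\vartheta|>x/4$, or some block satisfies $|Z_b-Z_b^\circ|>x/4$. The group has $2^{16\kappa}$ subsets. Writing $\tau=1/(n^\alpha t)$, we get
$$\Pr(U_g>1/8)\le(ey^2)^{-\kappa}+C(\log\Lambda)^{2+2\alpha}\tau^2y^{-2}.$$
By (A.2), $\tau^2\le\Lambda^{-2/q}\log\Lambda$. Consequently, for $\Lambda\ge\Lambda_0$,
$$\Pr(U_g>1/8)\le\Lambda^{-1/q}y^{-2}=h^{2q},\qquad h=\Lambda^{-1/(2q^2)}y^{-1/q}\le1/4 .\tag{A.13}$$

*Step 4: several groups.* For $g\ge3$, let $\mathcal J$ contain all times up to the end of group $g-2$. These lie at least $cn$ steps before group $g$. The function $\pm8\varphi$ is nondecreasing with Lipschitz constant $16/x$. After rescaling, Lemma A.2 shows that $Z=\pm8U_g$ satisfies (A.16) with $\sigma=C\tau/y$ and $J=\sigma^q/\ell$.

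Apply Lemma A.3 with $\psi(z)=\min\{1,(|z|-1)_+\}$. Its remaining hypothesis follows from (A.13). For any event $A$ determined by $U_1,\dots,U_{g-2}$, we obtain
$$\Pr(A,\ U_g\ge1/4)\le(2h)^q\Pr(A)+C\Big(\frac\tau y\Big)^q\Big\{\frac1{(\log\Lambda)^{q/2}}+\frac1{\ell h}\Big\}+Ce^{-1/h}.$$
Since $\ell\ge c\Lambda^{1/2}$, we have $1/(\ell h)\le Cy(\log\Lambda)^{-q/2}$. Also, $e^{-1/h}\le Ch^{qs}$ and $h^{qs}\le\Lambda^{-2}y^{-3}$. By (A.2), $q\ge4$ and $L\le\Lambda$, it follows that
$$\Pr(A,\ U_g\ge1/4)\le(2h)^q\Pr(A)+\frac{C}{\Lambda Ly^3}.$$
Now fix $s$ groups of the same parity. Use (A.13) for the first and iterate the last inequality. The probability that all of them have $U_g\ge1/4$ is at most
$$(2h)^{qs}+\frac{C}{\Lambda Ly^3}\le\frac{C}{\Lambda Ly^3}.$$

If $\pm(\check\vartheta_w-\vartheta)>x$, the average of the $U_g$ is at least $1/2$. At least $2s$ groups then have $U_g\ge1/4$, and at least $s$ of these share a parity. A union bound over the two signs and at most $2^{6s}$ sets of groups gives
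$$\Pr(|\check\vartheta_w-\vartheta_w|>C_1\lambda y)\le\frac C{\Lambda Ly^3}\qquad(y\ge1).\tag{A.14}$$

*Step 5: the selector.* Put $\mathcal E=|\check v-v|$. By (A.11) and (A.14), $\Pr(\mathcal E>z\lambda)\le C/(\Lambda Lz^3)$ for $z\ge3C_1+4Q$. Integration gives $\mathsf E\{\mathcal E^21(\mathcal E>z\lambda)\}\le Cr_n/(z\Lambda)$ for these $z$. We may therefore fix $C_\star$ such that
$$\mathsf E\{\mathcal E^21(\mathcal E>C_\star\lambda)\}\le r_n/(16\Lambda).\tag{A.15}$$
In particular, $\mathsf{MSE}(\check v)\le C\lambda^2$.

If $\hat v$ is selected, then $|\hat v-v|\le|\bar v-v|+2\mathcal E$ and $|\bar v-v|+\mathcal E>2C_\star\lambda$. When also $\mathcal E\le C_\star\lambda$, the second inequality gives $\mathcal E<|\bar v-v|$. In every case, therefore,
$$|\hat v_{\rm sel}-v|\le3|\bar v-v|+2\mathcal E\,1(\mathcal E>C_\star\lambda).$$
Squaring and using (A.15) proves the first risk bound.

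By definition, $|\hat v_{\rm sel}-\check v|\le\max(2C_\star\lambda,|\hat v-\check v|)$. Hence $|\hat v_{\rm sel}-v|\le|\hat v-v|+2\mathcal E+2C_\star\lambda$, which proves the second. ∎

#### Proof of Theorem 3.1(ii)

For $\Lambda\ge\Lambda_0$, apply Theorem 3.3 with $\hat v=\check v$ and with $\bar v$ from Assumption 2.1(ii). The constraint holds because $18C_0/n\le r_n/(2\Lambda)$. For $\Lambda<\Lambda_0$, use $R_n(\Lambda)\le R_n(\Lambda_0)\le Cr_n$. ∎

#### Proof of the claims in Example 3.1

Constants here may also depend on $\phi_1$. Gaussian white noise with small variance verifies Assumption 2.1(i).

Applying (A.3) to $X_i$ and to $(X_i-\mu)(X_{i-k}-\mu)$ gives $\|\tilde\gamma_k-\gamma_k\|_2\le Cn^{-1/2}$ for $k=0,1$. We have $\bar v=\tilde\gamma_0\,\omega(\tilde\gamma_1/\tilde\gamma_0)$, where $\omega$ is Lipschitz and is constant on each side of $[-\phi_1,\phi_1]$. The map $(x,y)\mapsto x\omega(y/x)$ is therefore Lipschitz on $x\ge0$. On $\mathcal W$ it sends $(\gamma_0,\gamma_1)$ to $v$. This verifies Assumption 2.1(ii).

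The Bartlett estimator can be written as
$$\tilde v(\ell;K)=\frac1{n\ell}\sum_{i\in\mathbb Z}\Big\{\sum_{j\in(i-\ell,i]\cap[1,n]}(X_j-\bar X_n)\Big\}^2 .$$
By (A.3), replacing $\bar X_n$ by $\mu$ changes it by $O\{(\ell/n)^{1/2}\}$ in $\mathcal L^2$. The incomplete windows then contribute $O(\ell/n)$ in $\mathcal L^2$. The contribution of the complete windows has variance $O(\ell/n)$, by the argument used for $\tilde Z_b$. Its mean is $v+O(1/\ell+\ell/n)$.

The denominator of $\eta_{\ell,K}(\phi)$ is a Fejér mean of $\sum_k\gamma_k(\phi)z^k$, so it is at least $c$ times the numerator. Their difference is at most $\ell^{-1}\sum_k|k||\gamma_k(\phi)|$ in absolute value. Hence $|\eta_{\ell,K}(\phi)-1|\le C/\ell$ for $|\phi|\le\phi_1$.

Together these give $\sup_{\mathcal P}\mathsf{MSE}(\hat v)\le C(\ell/n+\ell^{-2})\le C\lambda^2$. Theorem 3.3 completes the proof. ∎

#### Proof of Proposition 4.1

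Take $\Lambda=N$, so that $r_n/\Lambda=1/n$ and $\lambda^2\asymp R_n^\star$. Suppose that the lower limit is zero.

First let $\alpha\ge\alpha_\star$. Along a subsequence, the first alternative in (A.9) fails. There $X^0$ is the centered Gaussian process with autocovariances $\gamma_k(\theta_0)$, whose law does not depend on $n$. Along that subsequence, $n\,\mathsf{MSE}_0\ge cN^{35/36}\to\infty$. This contradicts the hypothesis.

Now let $\alpha<\alpha_\star$, so that the second term of (3.1) is eventually the larger. For $j\ge1$, put $\varsigma_j=2^{-j}\varsigma_0$ and $\epsilon_j=2^{-3j}$. Choose $n_j\uparrow\infty$ such that Step 3 of the lower bound applies with $(n_j,\epsilon_j)$ and
$$\sup_{\mathcal P}\mathsf{MSE}(T_{n_j})\le\varsigma_j^4\rho_j^2/4,$$
where $\rho_j$ is the corresponding value of $\rho$. This is possible by (A.6). Take the corresponding pairs $(W^{0,j},W^{1,j})$ independent of each other and of $G^\varsigma$, where $\varsigma^2=\sum_{j\ge1}\varsigma_j^2$. Define
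$$X=G^\varsigma+\sum_{j\ge1}\varsigma_jW^{0,j}.$$
The series converges in $\mathcal L^q$. It has autocovariances $\gamma_k(\theta_0)$ and belongs to $\mathcal W$ by (A.8).

Replacing only $W^{0,j}$ by $W^{1,j}$ gives a member of $\mathcal P$ whose LRV is larger by at least $\varsigma_j^2\rho_j$. This process is independent of the $j$th switch. It equals $X$ at times $1,\dots,n_j$ when that switch stays at one. The argument for (A.10) therefore shows that, under the fixed process $X$,
$$n_j\,\mathsf{MSE}(T_{n_j})\ge c\varsigma_j^4\epsilon_j^{2-q}\ge c\,4^j .$$
This again contradicts the hypothesis. ∎

### A.2 Lemmas and their proofs

Lemma A.1 supplies the switch for the lower bound. Lemmas A.2 and A.3 control the deviations of the reference estimator.

**Lemma A.1 (A rare and persistent switch).** *Suppose that $r=\log(1/\varpi)$ lies in $[2,(n/8)^{1/2}]$. There is a causal stationary process $Y$ with values in $[0,1]$ such that*
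$$\mathsf EY_0\le2\varpi,\qquad\Pr(Y_1=\dots=Y_n=1)\ge e^{-10}\varpi,\qquad\|Y\|_{q,\alpha}\le Cn^{\alpha+1/2}r^{1/2}\varpi^{1/q},$$
*where $C$ depends only on $q$ and $\alpha$.*

*Proof.* Let the $\xi_i$ be independent standard normal variables, and put
$$V_i=n^{-1/2}\sum_{j=0}^{n-1}\xi_{i-j},\qquad V_i^*=\max_{0\le j<2n}V_{i-j}.$$
Choose $z_0$ with $\Pr(\max_{-n<i\le0}V_i>z_0)=\varpi$. Let $\zeta=r^{-1/2}$ and
$$Y_i=\min\{1,(V_i^*-z_0-\zeta)_+/\zeta\}.$$
Since $\Pr(V_i^*>z_0)\le2\varpi$, the first claim holds.

On the event $A=\{\max_{-n<i\le0}V_i>z_0+2\zeta\}$ we have $Y_1=\dots=Y_n=1$. This event involves $2n-1$ innovations. Shifting each of them by $2\zeta/\sqrt n$ makes its probability equal to $\varpi$, and the shift has squared length at most $8/r$. Hölder's inequality for the Gaussian likelihood ratio gives $\varpi\le e^4\Pr(A)^{1-1/r}$. Thus
$$\Pr(A)\ge\exp\{-r(r+4)/(r-1)\}\ge e^{-10}\varpi .$$

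Finally, put $d=|\xi_0-\xi_0'|$. Resampling $\xi_0$ changes $V_i^*$ by at most $d/\sqrt n$. It changes $Y_i$ only if one of the two versions of $V_i^*$ exceeds $z_0+\zeta$. By symmetry,
$$\delta_{q,i}(Y)^q\le2(r/n)^{q/2}\,\mathsf E\{d^q\,1(V_i^*>z_0+\zeta)\}.$$
If $V_i^*>z_0+\zeta$ and $d\le\zeta\sqrt n$, both versions exceed $z_0$. The variable $\xi_0'$ is independent of the original version, and $\xi_0$ is independent of the resampled one. This part of the expectation is therefore at most $C\varpi$. By the Cauchy–Schwarz inequality, the part with $d>\zeta\sqrt n$ is at most $Ce^{-n/(8r)}\le C\varpi$. Since $\delta_{q,i}(Y)=0$ for $i\ge3n$, the last claim follows. ∎

For a statistic $Z$ and a set $\mathcal J\subseteq\mathbb Z$, write $D_j=(Z-Z^{(j)})_+$. The next two lemmas concern the condition
$$\mathsf E\Big(\sum_{j\in\mathcal J}D_j^2\Big)^{q/2}\le\sigma^q,\qquad\sum_{j\in\mathcal J}\mathsf ED_j^q\le J.\tag{A.16}$$

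**Lemma A.2 (Increments of capped mean squares).** *Let $X\in\mathcal P$, and let $\varphi$ be nondecreasing and 1-Lipschitz. Let $Z$ be the average of $\varphi(Z_b)$ over some blocks whose union $I$ has $\nu$ elements. Then (A.16) holds with $J=\sigma^q/\ell$ in each of the following cases:*

*(i) $\mathcal J=\mathbb Z$ and $\sigma=C(\ell/\nu)^{1/2}$;*

*(ii) $i-j\ge r\ge8\ell$ for all $i\in I$ and $j\in\mathcal J$, and $\sigma=C(\ell/\nu)^{1/2}r^{-\alpha}$.*

*Proof.* Let $\delta_{q,i}=0$ for $i<0$, and put $d_i=(2w)^{-1/2}\sum_{j=0}^{2w-1}\delta_{q,i-j}$. Then $\Delta_{ij}=|S_i-S_i^{(j)}|$ satisfies $\|\Delta_{ij}\|_q\le d_{i-j}$. Set $\Theta=(2w)^{1/2}M$ in case (i), and $\Theta=(2w)^{1/2}M(r/2)^{-\alpha}$ in case (ii). With $i$ ranging over $I$ and $j$ over $\mathcal J$,
$$\sum_id_{i-j}\le\Theta,\qquad\sum_jd_{i-j}\le\Theta,\qquad d_{i-j}\le\frac\Theta{2w}.$$

Concatenate the maximizers in (3.2) into $(u_i)_{i\in I}$, so that $\sum_iu_i^4\le(3M)^4\nu$. Each maximizer remains feasible after resampling. Hence
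$$D_j\le\frac2\nu\sum_i|u_i|\Delta_{ij}.\tag{A.17}$$
By the Cauchy–Schwarz inequality, $D_j^2\le4A_jB_j/\nu^2$, where
$$A_j=\sum_id_{i-j}u_i^2,\qquad B_j=\sum_i\Delta_{ij}^2/d_{i-j},$$
with $0/0=0$. A second application gives the deterministic bound $\sum_jA_j^2\le(3M)^4\nu\Theta^2$. Since $q\ge4$, Minkowski's inequality gives
$$\Big\|\sum_jB_j^2\Big\|_{q/4}\le\sum_j\|B_j\|_{q/2}^2\le\sum_j\Big(\sum_id_{i-j}\Big)^2\le\nu\Theta^2 .$$
Using $\sum_jA_jB_j\le(\sum_jA_j^2)^{1/2}(\sum_jB_j^2)^{1/2}$, we obtain $\|\sum_jD_j^2\|_{q/2}\le\sigma^2$ with $\sigma=6M\Theta/\sqrt\nu$.

For the second part of (A.16), apply Hölder's and Minkowski's inequalities to (A.17):
$$\|D_j\|_q\le6M\nu^{-3/4}\Big(\sum_id_{i-j}^{4/3}\Big)^{3/4}\le6M\nu^{-3/4}\Big(\frac\Theta{2w}\Big)^{1/4}\Big(\sum_id_{i-j}\Big)^{3/4}.$$
Summing the $q$th powers gives $\sum_j\mathsf ED_j^q\le\sigma^q\nu^{1-q/4}(2w)^{-q/4}\le\sigma^q/\ell$. ∎

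**Lemma A.3 (A conditional entropy bound).** *Suppose that (A.16) holds. Let $\psi:\mathbb R\to[0,1]$ be 1-Lipschitz, and suppose that $\mathsf E\psi(Z)^q\le h^{2q}$ for some $h\in(0,1/2]$. For every event $A$ determined by $(\varepsilon_j)_{j\in\mathcal J}$,*
$$\mathsf E\{\psi(Z)^q1_A\}\le(2h)^q\Pr(A)+C\Big[\frac{\sigma^q}{\{\log(1/h)\}^{q/2}}+\frac Jh+e^{-1/h}\Big],$$
*where $C$ depends only on $q$.*

*Proof.* Let $\mathsf E_\circ$ denote integration over the innovations outside $\mathcal J$. Put
$$\Psi=\psi(Z),\qquad H=(\mathsf E_\circ\Psi^q)^{1/q},\qquad G=(H-h)_+,\qquad \beta=\mathsf EG^q .$$
Then $\mathsf E(\Psi^q1_A)=\mathsf E(H^q1_A)\le(2h)^q\Pr(A)+2^q\beta$. It suffices to bound $\beta$, and we may assume that $\beta>e^{-1/h}$. Let $F=G^q+\beta$ and $\mathrm{Ent}(F)=\mathsf E(F\log F)-\mathsf EF\log\mathsf EF$.

*Lower bound on the entropy.* The variational formula for entropy gives
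$$\mathrm{Ent}(F)\ge\mathsf E(FU)-\mathsf E(F)\log\mathsf Ee^U$$
for every bounded $U$ (Boucheron et al., 2013, Chapter 4). Take $U=q\log(1/h)1(G>0)$. Markov's inequality gives $\Pr(G>0)\le h^q$, so $\mathsf Ee^U\le2$. Therefore
$$\mathrm{Ent}(F)\ge\beta q\log(1/h)-2\beta\log2\ge\beta\log(1/h).\tag{A.18}$$

*Upper bound on the entropy.* Subadditivity of entropy (same reference) and Jensen's inequality give
$$\mathrm{Ent}(F)\le\frac12\sum_{j\in\mathcal J}\mathsf E\{(F-F^{(j)})(\log F-\log F^{(j)})\}.\tag{A.19}$$
For infinite $\mathcal J$, condition on finitely many coordinates and pass to the limit. This is valid because $\beta\le F\le2$ and $(x-y)(\log x-\log y)$ is jointly convex.

Fix $j$, and let a prime denote resampling of $\varepsilon_j$. If $G$ and $G'$ are positive and within a factor of two, use $|\log(F/F')|\le q|\log(G/G')|$. Otherwise use $|F-F'|\le2^q|G-G'|^q$ and $|\log(F/F')|\le\log(1+1/\beta)\le2/h$. In both cases,
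$$(F-F')\log(F/F')\le C\min(G,G')^{q-2}(H-H')^2+C|H-H'|^q/h .\tag{A.20}$$
By Minkowski's inequality and symmetry, $\mathsf E|H-H'|^q\le\mathsf E|\Psi-\Psi'|^q\le2\mathsf ED_j^q$. The last term of (A.20) thus contributes at most $CJ/h$ to (A.19).

For the other term, define
$$T_j=\mathsf E_\circ\{|\Psi^q-\Psi'^q|\,1(Z>Z')\},\qquad T_j'=\mathsf E_\circ\{|\Psi^q-\Psi'^q|\,1(Z<Z')\}.$$
We have $\max(H,H')^{q-1}|H-H'|\le|H^q-H'^q|\le T_j+T_j'$ and $|H-H'|\le1$. So, when $\min(G,G')>0$,
$$|H-H'|\le\min(1,T_j/H^{q-1})+\min(1,T_j'/H'^{q-1}).$$
Exchanging $\varepsilon_j$ and $\varepsilon_j'$ exchanges the two terms on the right. Hence
$$\mathsf E\{\min(G,G')^{q-2}(H-H')^2\}\le4\,\mathsf E\{G^{q-2}\min(1,T_j/H^{q-1})^2\},$$
where the integrand on the right is zero if $G=0$.

On $\{Z>Z'\}$ we have $|\Psi-\Psi'|\le D_j$. It follows that $T_j\le C\,\mathsf E_\circ(\Psi^{q-1}D_j+D_j^q)$. Since $\min(1,x+y)^2\le2x^2+2y$ for $x,y\ge0$, the last expectation is at most
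$$C\,\mathsf E\Big[G^{q-2}\frac{\{\mathsf E_\circ(\Psi^{q-1}D_j)\}^2}{H^{2q-2}}\Big]+C\,\mathsf E\Big\{\frac{G^{q-2}}{H^{q-1}}\mathsf E_\circ D_j^q\Big\}.$$
As $G^{q-2}/H^{q-1}\le1/h$, the second terms sum to at most $CJ/h$. For the first terms, put $V=\sum_jD_j^2$. Minkowski's and Hölder's inequalities give
$$\sum_j\{\mathsf E_\circ(\Psi^{q-1}D_j)\}^2\le\{\mathsf E_\circ(\Psi^{q-1}V^{1/2})\}^2\le H^{2q-2}(\mathsf E_\circ V^{q/2})^{2/q}.$$
By Hölder's inequality once more, the first terms sum to at most $C\beta^{1-2/q}\sigma^2$.

Combining these bounds with (A.18) yields
$$\beta\log(1/h)\le C\beta^{1-2/q}\sigma^2+CJ/h .$$
One of the two terms on the right is at least half of the left side. Hence $\beta\le C\sigma^q\{\log(1/h)\}^{-q/2}+CJ/h$. ∎
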